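# The Limits of Dictionary Choice for IV-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Navjeevan and Salahub (2026) show how to find, in a given list of dictionary–penalty pairs, the IV-LASSO implementation with the smallest second-order approximate mean squared error (AMSE). This paper determines how small their criterion can be made by designing the list. Errors are homoskedastic and Gaussian, identification is strong, and the first stage has coefficients in an $\ell_q$ ball, $0<q<2$, on orthonormal instruments. Candidate dictionaries are arbitrary. For lists of length $\exp\{o(n^{q/(2+q)})\}$, and candidates whose fit is not shrunk almost to zero, the worst-case criterion of the best candidate is asymptotically at least an explicit constant times $n^{-(2-q)/(2+q)}$. The constant involves the lowest eigenvalue of $-d^2/ds^2+|s|^q$, and it is sharp: bounded lists of dictionaries made of weighted signed sums of instruments approach it, also under feasible selection. The exact constant for tuning only the penalty is larger by a factor strictly between one and two, equal to $1.497$ at $q=1$.

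**Keywords:** Instrumental Variables, LASSO, Minimax Lower Bounds, Second-Order Asymptotics

**JEL Codes:** C26, C36, C52

## 1 Introduction

A researcher using IV-LASSO can always try another dictionary. Instruments can be interacted, rotated, rescaled or pooled into indices. Each change alters how well the LASSO approximates the optimal instrument and how much first-stage noise it fits. How much can be gained from this effort?

Ma, Navjeevan and Salahub (2026), hereafter MNS, supply a way to measure the gain. Their second-order criterion $S_c$ adds an approximation cost to a cost that is quadratic in the effective dimension of the fit. They also give a feasible rule that minimizes it over a fixed list. This guarantee is relative to the list, and so leaves open whether another list would do much better.

This paper finds the best possible list, in the minimax sense, for approximately sparse first stages. In the Gaussian model of MNS, let the first-stage coefficients on a set of orthonormal instruments lie in an $\ell_q$ ball, and put $\gamma=(2-q)/(2+q)$. There are three main findings.

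1. No list of length $\exp\{o(n^{q/(2+q)})\}$ has a worst-case criterion below $(C^*+o(1))\sigma_\varepsilon^2n^{-\gamma}$, even if an oracle picks the candidate. The dictionaries may contain any number of arbitrary columns. Fits shrunk almost to zero are excluded from this statement, but for lists of bounded length they cannot improve the rate either.
2. Lists of bounded length come arbitrarily close to $C^*$, and the MNS rule finds the right candidate in them. Their dictionaries consist of signed sums of the instruments, with penalty loadings that depend on the number of terms.
3. The original instruments with the oracle penalty have worst-case criterion $(C^{\rm pen}+o(1))\sigma_\varepsilon^2n^{-\gamma}$, where
$$C^{\rm pen}/C^*=\mathcal E_q^2\,\gamma^{-\gamma}\in(1,2)$$
and $\mathcal E_q$ is the lowest eigenvalue of $-d^2/ds^2+|s|^q$.

On these classes, therefore, dictionary design always lowers the worst-case criterion and never halves it. On an $\ell_1$ ball the largest reduction is 33 percent.

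The difficulty in the lower bound is that an arbitrary dictionary has no sparsity or eigenvalue structure. Moreover, the oracle's candidate and the scale of its fit both depend on the true first stage, so an average-risk bound for each candidate is not enough. The proof uses only that the mean LASSO fit has a symmetric Jacobian between zero and the identity. A change of variables turns this into an information inequality with exponentially small failure probability, which then holds for all candidates and scales at once.

The construction rests on a simple saving. A LASSO that selects the sum of many instruments of similar strength spends one degree of freedom on all of them. The eigenfunction belonging to $\mathcal E_q$ prescribes what share of the instruments at each strength should be pooled.

The results add to work on choosing instruments by higher-order risk (Donald and Newey, 2001; Kuersteiner and Okui, 2010; Okui, 2011; Carrasco, 2012). Like MNS, those papers optimize within a specified family of first stages. Lower bounds for the LASSO and other convex regularizers (Bellec, 2018; Celentano and Montanari, 2022; Pathak and Ma, 2024; Tan, Yang and Rush, 2026) concern regression error. I know of no earlier lower bound for the structural criterion that ranges over dictionaries.

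Several ingredients are borrowed. Theorem 1 has the form of the van Trees inequality (Gill and Levit, 1995), and its proof uses the classical device of perturbing the identity map (Ramer, 1974). Priors of least Fisher information, and the associated eigenvalue problems, are familiar from second-order minimax theory (Levit, 1980; Bickel, 1981); see Ernst (2017) for absolute moment constraints. The signed-sum LASSO is the SLOPE estimator of Bogdan et al. (2015), in the atomic form of Zeng and Figueiredo (2014), and Minami (2020) gives its degrees of freedom. Closest to the construction is Hu and Lu (2019). They show that SLOPE can reproduce any odd, nondecreasing, 1-Lipschitz shrinkage rule, and they optimize that rule for a known coefficient distribution under a bound on its mean derivative.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

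**Notation.** Write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\|u\|_n^2=\|u\|^2/n$. Scalar functions act on vectors coordinatewise. Limits are taken as $n\to\infty$.

## 2 Model and Setup

The stacked observations satisfy
$$y=\beta x+\varepsilon,\qquad x=\Pi+v,$$
where $\Pi\in\mathbb R^n$ is nonrandom.

**Assumption 1** (Sampling and Instruments).

(i) The pairs $(\varepsilon_i,v_i)$ are i.i.d. centered Gaussian with a fixed nonsingular covariance matrix, and $\sigma_{\varepsilon v}\ne0$.

(ii) $\Pi=Z\theta$, where $Z\in\mathbb R^{n\times p}$ is nonrandom and $Z'Z=nI_p$.

Put $H:=\|\Pi\|_n^2=\|\theta\|^2$ and $\kappa:=\sigma_{\varepsilon v}^2/\sigma_\varepsilon^2$. Part (ii) describes the true first stage. It places no restriction on the candidates.

### 2.1 Candidates and the AMSE Criterion

A candidate $c\in[J]$ is any nonrandom matrix $Z_c\in\mathbb R^{n\times p_c}$ together with a penalty $\lambda_c>0$. It produces
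$$\widehat\pi_c\in\arg\min_\pi\tfrac12\|x-Z_c\pi\|_n^2+\lambda_c\|\pi\|_1,\qquad \widehat\Pi_c=Z_c\widehat\pi_c,\qquad \widehat\beta_c=\frac{y'\widehat\Pi_c}{x'\widehat\Pi_c},$$
with $\widehat\beta_c=0$ if the fit is zero. The effective dimension $d_c$ is the rank of the columns whose Karush–Kuhn–Tucker inequalities bind.

Two facts from Tibshirani and Taylor (2012) hold for every dictionary. First, $x-\widehat\Pi_c$ is the projection of $x$ on $\{u:\|Z_c'u/n\|_\infty\le\lambda_c\}$, so the fit is an odd, 1-Lipschitz function of $x$. Second, its Jacobian $P_c$ is almost everywhere the orthogonal projection on the span of the binding columns. In particular, $\operatorname{tr}P_c=d_c$ and $P_c\widehat\Pi_c=\widehat\Pi_c$.

The MNS criterion is
$$S_c:=\frac{\sigma_\varepsilon^2}{h_c^2}\left\{\mathcal A_c+\frac\kappa n\mathbb E[d_c^2+d_c]\right\},\qquad h_c:=\frac{\mathbb E[\Pi'\widehat\Pi_c]}n,\qquad \mathcal A_c:=\min_a\mathbb E\|\widehat\Pi_c-a\Pi\|_n^2,\tag{2.1}$$
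with $S_c=\infty$ if $h_c=0$. The minimizing scale is $a_c:=h_c/H$. The map $\Pi\mapsto\mathbb E\widehat\Pi_c$ is monotone, 1-Lipschitz and zero at the origin, so $0\le a_c\le1$. The criterion comes from the identity
$$\frac{\mathbb E[(\varepsilon'\widehat\Pi_c)^2]}{nh_c^2}=\frac{\sigma_\varepsilon^2}H+S_c,\tag{2.2}$$
which MNS derive from Gaussianity and the two facts above.

Their feasible rule selects a minimizer $\widehat c$ of
$$\widehat S_c:=\frac{\widehat\sigma_\varepsilon^2\|\widehat\Pi_c\|_n^2+\widehat\sigma_{\varepsilon v}^2(d_c^2+d_c)/n}{\widehat h_c^2},\qquad \widehat h_c:=x'\widehat\Pi_c/n,\tag{2.3}$$
where the estimated error moments are common to all candidates.

### 2.2 Approximately Sparse First Stages

For $q\in(0,2)$, define
$$\gamma:=\frac{2-q}{2+q},\qquad \ell_n:=n^{-1/(2+q)},\qquad k_n:=\ell_n^{-q},\qquad r_n:=n^{-\gamma}=k_n\ell_n^2=\frac{k_n^2}n.$$
The hardest first stages will have about $k_n$ coefficients of size $\ell_n$.

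**Assumption 2** (First-Stage Class). For fixed $q\in(0,2)$ and $B>0$, we have $p/k_n\to\infty$ and
$$\theta\in\Theta_n:=\Big\{\theta\in\mathbb R^p:\ \|\theta\|\ge1,\ \sum_j|\theta_j|^q\le1+B\Big\}.$$

The first constraint is strong identification. It uses up one unit of the $\ell_q$ budget and leaves $B$ for small coefficients. The second implies polynomial decay of the ordered coefficients, the leading example of approximate sparsity in Belloni et al. (2012).

The constants in the results are
$$\mathcal E_q:=\min_{\int\psi^2=1}\int\big(\psi'(s)^2+|s|^q\psi(s)^2\big)ds,\qquad C^{\rm pen}:=\frac{\{(2+q)\kappa B\}^{4/(2+q)}}{4\kappa},\qquad C^*:=\frac{\gamma^\gamma}{\mathcal E_q^2}\,C^{\rm pen}.$$

## 3 Main Results

Lists and their lengths may change with $n$. They may depend on $Z$, $q$, $B$ and the error covariance, but not on $\theta$. A minimum over an empty set is $+\infty$.

### 3.1 An Information Inequality for Arbitrary Dictionaries

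**Theorem 1** (Information Inequality). *Suppose Assumption 1 holds. Let $\nu=e^{-V}$ be a fixed density on $\mathbb R$ with finite variance, $V\in C^2$, $\sup V''<\infty$ and $\mathcal I:=\int V'^2\nu<\infty$. Draw*
$$\theta=(1,\ell g_1,\dots,\ell g_k,0,\dots,0)',\qquad g_j\overset{iid}\sim\nu,$$
*where $\ell>0$, $k<p$, $k\to\infty$ and $k\ell^2\to0$. Take any list, and any $\underline h$ with $\underline hk/\log(2J)\to\infty$. For each $\eta>0$, with probability tending to one over $\theta$,*
$$\min_{c:\,h_c\ge\underline h}S_c\ \ge\ (1-\eta)\,\sigma_\varepsilon^2\left(\frac{\mathcal I}{k\ell^2}+\frac n{\kappa k^2}\right)^{-1}.\tag{3.1}$$

The two terms reflect two options. Ignoring the $k$ small coefficients costs an amount of order $k\ell^2$, while fitting all of them costs $\kappa k^2/n$. The theorem limits how well any dictionary can compromise between these, at almost all first stages drawn from the prior.

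The condition $h_c\ge\underline h$ is mild. In MNS, $J$ is fixed and $h_c/H\to1$. With $J$ fixed, Theorem 1 even allows $h_c$ to vanish at any rate slower than $1/k$.

A first consequence is that, under exact sparsity, the original instruments cannot be improved on in the worst case.

**Corollary 1** (Exact Sparsity). *Suppose Assumption 1 holds. Let $\Theta_n^0=\{\theta:\|\theta\|_0\le s_0,\ 1\le\|\theta\|^2\le2\}$, where $s_0\le p$, $s_0/\log n\to\infty$ and $s_0^2/n\to0$. Every list with $\log J=o(s_0)$ satisfies*
$$\sup_{\theta\in\Theta_n^0}\ \min_{c:\,h_c\ge1/2}S_c\ge(1-o(1))\,\sigma_{\varepsilon v}^2s_0^2/n.$$
*The single candidate with dictionary $Z$ and penalty $6\sigma_v\sqrt{\log n/n}$ attains this bound.*

### 3.2 The Best Attainable AMSE

Optimizing (3.1) over priors that concentrate on $\Theta_n$ amounts to minimizing Fisher information under a $q$th moment constraint. This is the source of $\mathcal E_q$.

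**Theorem 2** (Lower Bound over All Lists). *Suppose Assumptions 1 and 2 hold.*

*(i) For any lists and any $\underline h$ with $\underline hk_n/\log(2J)\to\infty$,*
$$\sup_{\theta\in\Theta_n}\ \min_{c:\,h_c\ge\underline h}S_c\ \ge\ (C^*-o(1))\,\sigma_\varepsilon^2r_n.$$

*(ii) There is $c_0>0$ such that, for all large $n$ and every list,*
$$\sup_{\theta\in\Theta_n}\ \min_{c\in[J]}S_c\ \ge\ c_0\,r_n/\log^2(2J).$$

To attain the bound, let $\Lambda$ be concave and increasing with $\Lambda(0)=0$. The *signed-sum dictionary* with loadings $\Lambda$ has columns
$$\frac{Z\omega}{\Lambda(\|\omega\|_0)},\qquad \omega\in\{-1,0,1\}^p\setminus\{0\}.\tag{3.2}$$
These columns need not be formed to compute the fit. It equals the SLOPE fit on $Z$ with weights $\lambda\{\Lambda(j)-\Lambda(j-1)\}$, which takes $O(p\log p)$ operations once $Z'x$ is known (Bogdan et al., 2015).

**Theorem 3** (Feasible Attainment). *Suppose Assumptions 1 and 2 hold. For each $\eta>0$ there are lists of signed-sum dictionaries, with penalty $\ell_n$ and length bounded in $n$, such that:*

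*(i) $h_c/H\to1$ uniformly over the list and $\Theta_n$, and for all large $n$,*
$$\sup_{\theta\in\Theta_n}\min_cS_c\le(C^*+\eta)\,\sigma_\varepsilon^2r_n.$$

*(ii) Along any sequence $\theta\in\Theta_n$ for which $\widehat\sigma_\varepsilon^2$ and $\widehat\sigma_{\varepsilon v}$ are consistent, the rule (2.3) satisfies $S_{\widehat c}=\min_cS_c+o_p(r_n)$.*

*(iii) Along any sequence $\theta\in\Theta_n$, every candidate satisfies*
$$n(\widehat\beta_c-\beta)^2=C_0+Q_c+o_p(r_n),$$
*where $C_0$ is common to all candidates, $\mathbb EC_0=\sigma_\varepsilon^2/H$ and $\mathbb EQ_c=S_c$.*

The dictionaries (3.2) are highly collinear and their columns have unequal norms, so the regularity conditions of MNS do not cover them. Parts (ii) and (iii) show that the selection rule and the AMSE interpretation of $S_c$ remain valid at the scale $r_n$. Neither part needs a beta-min condition.

### 3.3 Comparison with Tuning the Penalty Alone

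Let $S(\lambda)$ denote the criterion for dictionary $Z$ and penalty $\lambda$.

**Theorem 4** (The Value of Dictionary Choice). *Under Assumptions 1 and 2,*
$$\sup_{\theta\in\Theta_n}\inf_{\lambda>0}S(\lambda)=(C^{\rm pen}+o(1))\,\sigma_\varepsilon^2r_n.$$
*Moreover, $1<C^{\rm pen}/C^*<2$ for every $q\in(0,2)$. At $q=1$ the ratio is $3^{1/3}(a_1')^2\approx1.497$, where $a_1'\approx-1.0188$ is the first zero of the derivative of the Airy function.*

The ratio depends only on $q$. The radius of the class and the degree of endogeneity change the level of the criterion, but not the proportional gain from redesigning the dictionary.

## 4 Conclusion

For orthonormal instruments and an $\ell_q$ first stage, the trade-off identified by MNS has an exact minimax frontier. Their rule, applied to signed-sum dictionaries, comes arbitrarily close to it. The oracle penalty alone comes within a factor of two. No list of bounded length improves the rate.

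As in MNS, these statements concern the criterion $S_c$. They do not describe exact finite-sample risk, the additional variation caused by selecting $\widehat c$, or bias-corrected estimators. I have not determined whether fits with $h_c=O(\log(2J)/k_n)$ can improve the constant; for them only Theorem 2(ii) applies. Theorem 4 uses orthogonality and does not bound the gain when the original instruments are strongly correlated.

## Appendix A: Preliminary Results

### A.1 The Least Favorable Density

The minimizer $\psi$ defining $\mathcal E_q$ can be taken even, strictly positive and $C^2$, and it solves $-\psi''+|s|^q\psi=\mathcal E_q\psi$ (Reed and Simon, 1978, Chapter XIII). Set
$$\varphi(s):=\psi\big(s/\sqrt{2\mathcal E_q}\big),\qquad \nu_q\propto\varphi^2,\qquad w:=-2\varphi'/\varphi,\qquad \mu:=2^{1-q/2}\mathcal E_q^{-1-q/2}.$$
Then $4\varphi''=(\mu|s|^q-2)\varphi$. Hence the odd $C^1$ function $w=-(\log\nu_q)'$ satisfies
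$$w(s)^2+2\{1-w'(s)\}=\mu|s|^q.\tag{A.1}$$

**Lemma A.1.** *We have $0\le w'\le1$. The density $\nu_q$ has all moments, and $\mathcal I=\int w^2\nu_q$ and $m_q:=\int|s|^q\nu_q$ satisfy $2-\mathcal I=\mu m_q$. Finally,*
$$C^*=\max_{t>0}\{\mu Bt^{2-q}-t^4/\kappa\}.\tag{A.2}$$

*Proof.* By symmetry, consider $s>0$. The function $\varphi$ starts with zero slope and is strictly concave up to $(2/\mu)^{1/q}$. Beyond that point it is strictly convex, positive and square integrable. Thus $\varphi'<0$ and $w>0$.

Differentiating (A.1) gives $w''=ww'-\mu qs^{q-1}/2$. If $w'$ were negative somewhere, it would decrease from then on and $w$ would become negative. So $w'\ge0$.

By (A.1), $w'>1$ exactly where $w>f$, with $f(s):=\sqrt\mu\,s^{q/2}$. Near zero, $w<f$. Suppose $w(s_2)>f(s_2)$, and let $s_1>0$ be the last point before $s_2$ where $w=f$. Then $f'(s_1)\le w'(s_1)=1$, and strict concavity gives $f'<1$ beyond $s_1$. It follows that $w>f$ and $w'>1$ on all of $(s_1,\infty)$. Since $q<2$, (A.1) then gives $w'\ge w^2/4$ for large $s$, which forces blow-up at a finite point. This contradiction proves $w'\le1$.

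Because $w$ is positive and nondecreasing, $\nu_q$ has exponentially bounded tails. Integration by parts gives $\int w'\nu_q=\mathcal I$, and integrating (A.1) gives $2-\mathcal I=\mu m_q$.

For (A.2), put $u=2t^2$. The maximizer satisfies $(\mathcal E_qu)^{1+q/2}=(2-q)\kappa B$ and the maximum is $u^2/(4\kappa\gamma)$. This equals $C^*$ because $4/(2+q)=1+\gamma$. ∎

### A.2 The Coefficient Budget and the Noise

For $\theta\in\Theta_n$, write $s_j:=|\theta_j|/\ell_n$ and $\langle f(s)\rangle:=k_n^{-1}\sum_jf(s_j)$. Then $\langle s^q\rangle\le1+B$ and $1\le H\le(1+B)^{2/q}$.

**Lemma A.2.** *For fixed $M$, $\langle(s\wedge M)^q\rangle\le B+o(1)$ uniformly over $\Theta_n$.*

*Proof.* Call $j$ large if $|\theta_j|>\sqrt{\ell_n}$. The other coordinates have squared norm at most $(1+B)\ell_n^{1-q/2}=o(1)$. Hence
$$\sum_{\rm large}|\theta_j|^q\ge\Big(\sum_{\rm large}\theta_j^2\Big)^{q/2}\ge1-o(1),$$
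and the other coordinates contribute at most $B+o(1)$. There are at most $(1+B)\ell_n^{-q/2}=o(k_n)$ large coordinates, each contributing at most $M^q/k_n$. ∎

Let $X:=Z'x/n=\theta+\xi$, where $\xi\sim N(0,\sigma_v^2I_p/n)$. Define
$$\tau_n:=6\sigma_v\sqrt{\log n/n}=o(\ell_n),\qquad \mathcal G:=\{\|\xi\|_\infty<\tau_n\}.$$
Since $p\le n$, $\mathbb P(\mathcal G^c)\le2n^{-17}$. For a dictionary in the span of $Z$, write $\widehat\Pi_c=Z\widehat b_c$.

**Lemma A.3.** *Let $H\ge1$ be bounded. Suppose that on $\mathcal G$, $\|\widehat b_c-\theta\|^2\le A_n\to0$ and $d_c\le D_n$, for nonrandom $A_n$ and $D_n$. Then $h_c=H+O(\sqrt{A_n+1/n})$ and*
$$S_c\le(1+o(1))\,\sigma_\varepsilon^2\{A_n+\kappa(D_n^2+D_n)/n\}+o(1/n).$$

*Proof.* Always $\|\widehat b_c\|\le\|X\|$ and $d_c\le n$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1/n)$ to $\mathbb E\|\widehat b_c-\theta\|^2$ and to $\mathbb E[d_c^2+d_c]$. Now use $\mathcal A_c\le\mathbb E\|\widehat b_c-\theta\|^2$ and $|h_c-H|\le\sqrt H\,\mathbb E\|\widehat b_c-\theta\|$. ∎

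## Appendix B: Proofs of the Lower Bounds

**Lemma B.1.** *Let $g$ have $k$ independent coordinates with density $e^{-V}$, where $V\in C^2$ and $V''\le\bar V$ for some $\bar V>0$. Let $a\in(0,1]$ and $\delta\in(0,1/2]$. Suppose $F:\mathbb R^k\to\mathbb R^k$ is $C^1$ and its Jacobian is symmetric with eigenvalues in $[0,1/a]$. Put $G=g-F(g)$. With probability at least $1-e^{-\delta^2ak}$,*
$$(1-2\delta)k\le(1+\delta)\operatorname{div}F(g)+\|V'(g)\|\,\|G\|+\tfrac12\bar V\delta\|G\|^2.\tag{B.1}$$

*Proof.* Let $t=\delta a$ and $\Psi(g)=g+t\{g-F(g)\}$. If $f_1,\dots,f_k$ are the eigenvalues of $DF$, those of $D\Psi$ are $1+t(1-f_j)\ge1/2$. Thus $\Psi$ is strongly monotone and therefore injective. With $\nu^k$ the density of $g$, a change of variables gives
$$\mathbb E\left[\frac{\nu^k(\Psi(g))}{\nu^k(g)}\det D\Psi(g)\right]\le1.$$
We have $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and $\sum_j(1-f_j)^2\le k+a^{-1}\operatorname{div}F$. Hence
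$$\log\det D\Psi\ge t\{(1-\delta)k-(1+\delta)\operatorname{div}F\}.$$
By Taylor's theorem,
$$\log\frac{\nu^k(\Psi(g))}{\nu^k(g)}\ge-t\big\{\|V'(g)\|\,\|G\|+\tfrac12\bar V\delta\|G\|^2\big\}.$$
When (B.1) fails, the sum of these two lower bounds exceeds $t\delta k$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Here $\mathbb E$ integrates over the sampling errors only. Let $Z_*$ contain columns $2,\dots,k+1$ of $Z$, and define
$$F_c(g):=\frac{Z_*'\,\mathbb E\widehat\Pi_c}{n\ell}.$$
This map is smooth, since it is obtained by Gaussian convolution of a Lipschitz function. Its Jacobian $Z_*'\mathbb E[P_c]Z_*/n$ is symmetric, has eigenvalues in $[0,1]$, and has trace at most $\mathbb Ed_c$. Jensen's inequality and projection on the span of $Z_*$ give
$$\mathcal A_c\ge\ell^2\|F_c(g)-a_cg\|^2.\tag{B.2}$$

Fix $\delta\in(0,1/2]$. Apply Lemma B.1 to $F_c/a$ for every $c$ and every $a$ in the grid $\{(1+\delta)^{-i}:i\ge0\}\cap[\underline h/2,1]$. The probability of any failure is at most
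$$J\sum_{i\ge0}\exp\{-\delta^2k\underline h(1+i\delta)/2\}\to0.\tag{B.3}$$
Below, $C$ denotes constants depending only on $\nu$. By the law of large numbers, with probability tending to one,
$$\|g\|\le C\sqrt k,\qquad \|V'(g)\|\le(\sqrt{\mathcal I}+\delta)\sqrt k,\qquad H\le1+\delta.$$

On these events take any $c$ with $h_c\ge\underline h$, so that $a_c\in[\underline h/2,1]$. Put
$$\alpha_c^2:=\frac{\mathcal A_c}{a_c^2k\ell^2},\qquad D_c:=\frac{\mathbb Ed_c}{a_ck}.$$
Choose a grid point $a\in[a_c,(1+\delta)a_c]$. Then $\operatorname{div}(F_c/a)\le kD_c$, and by (B.2),
$$\|g-F_c/a\|\le\|g-F_c/a_c\|+\delta\|g\|\le\sqrt k(\alpha_c+C\delta).$$
It follows that
$$D_c+\sqrt{\mathcal I}\,\alpha_c\ge1-C\delta.\tag{B.4}$$
Indeed, this is immediate if the left side exceeds one. Otherwise $D_c$ and $\alpha_c$ are bounded by constants, and (B.4) follows on dividing (B.1) by $k$.

By (2.1) and Jensen's inequality,
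$$S_c\ge\frac{\sigma_\varepsilon^2}{H^2}\Big(k\ell^2\alpha_c^2+\frac{\kappa k^2}nD_c^2\Big).$$
By Cauchy–Schwarz and (B.4), for small $\delta$,
$$(1-C\delta)^2\le\Big(k\ell^2\alpha_c^2+\frac{\kappa k^2}nD_c^2\Big)\Big(\frac{\mathcal I}{k\ell^2}+\frac n{\kappa k^2}\Big).$$
Taking $\delta$ small enough proves (3.1). ∎

**Proof of Corollary 1.** Apply Theorem 1 with standard normal $\nu$, $k=s_0-1$ and $\ell^2=n^{-1/2}$. Then $k\ell^2\to0$, $k^2/n=o(k\ell^2)$, and $\theta\in\Theta_n^0$ with probability tending to one. This gives the lower bound. With dictionary $Z$ and penalty $\tau_n$, the LASSO soft-thresholds $X$. On $\mathcal G$ it has $d\le s_0$ and $\|\widehat b-\theta\|^2\le4s_0\tau_n^2=o(s_0^2/n)$. Apply Lemma A.3. ∎

**Proof of Theorem 2.** (i) Let $t_*$ attain (A.2), and fix a small $\eta>0$. Apply Theorem 1 with
$$\nu=\nu_q,\qquad \ell=t_*\ell_n,\qquad k=\lfloor(1-\eta)B/(m_q\ell^q)\rfloor.$$
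By the law of large numbers, $\theta\in\Theta_n$ with probability tending to one. The inequality $1/u\ge2z-uz^2$, with $z=k\ell^2$, and Lemma A.1 give
$$\Big(\frac{\mathcal I}{k\ell^2}+\frac n{\kappa k^2}\Big)^{-1}\ge(2-\mathcal I)k\ell^2-\frac{n\ell^4}\kappa=r_n\Big\{(1-\eta)\mu Bt_*^{2-q}-\frac{t_*^4}\kappa+o(1)\Big\}.$$
Let $\eta\downarrow0$.

(ii) Use the same prior, with $\eta$ and $\delta$ small and fixed. Set $\underline h=C_1\log(2J)/k$, with $C_1$ so large that the bound in (B.3) is at most $1/2$ for all $J$. The other events in the proof do not depend on the list. So for large $n$ there is $\theta\in\Theta_n$ with $H\le2$ at which every candidate with $h_c\ge\underline h$ has $S_c\ge\sigma_\varepsilon^2C^*r_n/2$.

Now let $0<h_c<\underline h$, and write $\varrho=\mathbb P(\widehat\Pi_c\ne0)$. Cauchy–Schwarz gives $h_c^2\le H\varrho\,\mathbb E\|\widehat\Pi_c\|_n^2$. Since $\mathcal A_c=\mathbb E\|\widehat\Pi_c\|_n^2-h_c^2/H$, we obtain $\mathcal A_c/h_c^2\ge(\varrho^{-1}-1)/H$. If $\varrho\le1/2$, then $S_c\ge\sigma_\varepsilon^2/2$. If $\varrho>1/2$, then $\mathbb E[d_c^2+d_c]\ge1$ and $S_c\ge\sigma_{\varepsilon v}^2/(n\underline h^2)$. All three bounds are at least a constant times $r_n/\log^2(2J)$. ∎

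## Appendix C: Proof of Theorem 3

The construction uses integers $M,N$ and a number $\zeta>0$, none of which depends on $n$. All $o(1)$ terms are uniform over $\Theta_n$.

### C.1 Proof of Part (i)

*Step 1: a smooth residual profile.* For $t>0$ let $w_t(s)=tw(s/t)$, and define
$$A(t):=\langle w_t(s\wedge M)^2\rangle,\qquad D(t):=\langle1-w_t'(s\wedge M)\rangle.$$
Both are nonnegative and continuous in $t$. By (A.1),
$$A(t)+2t^2D(t)=\mu t^{2-q}\langle(s\wedge M)^q\rangle.\tag{C.1}$$
Choose constants $0<t_0<t_1$ such that
$$\mu(1+B)t_0^{2-q}+t_0^4/\kappa\le C^*,\qquad \kappa\mu(1+B)\le2t_1^{2+q}.$$
Then $\kappa D(t_1)\le t_1^2$. If $\kappa D(t_0)\le t_0^2$, take $t=t_0$. Otherwise take $t\in[t_0,t_1]$ with $\kappa D(t)=t^2$, so that $\kappa D(t)^2=2t^2D(t)-t^4/\kappa$. In either case, (C.1), (A.2) and Lemma A.2 give
$$A(t)+\kappa D(t)^2\le C^*+o(1).\tag{C.2}$$

*Step 2: a staircase approximation.* Divide $[0,M)$ into half-open blocks of length $1/N$, and each block into $N$ equal half-open cells. In a block on which $\sup w_t'=\bar w$, mark the $\lceil N\bar w\rceil$ cells containing the most $s_j$. Since $w_t'(0)=1$, the whole first block is marked.

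Within a block, the unmarked share of the $s_j$ is at most $1-\bar w$, which is at most $1-w_t'(s_j)$ for each $s_j$ in the block. Adding the coordinates with $s_j\ge M$ gives
$$\#\{j:s_j\text{ lies in no marked cell}\}\le k_n\{D(t)+(1+B)M^{-q}\}.\tag{C.3}$$

Let $\delta=N^{-3}$, and let $U\subset[0,\infty)$ be the closed $\delta$-neighborhood of the marked cells. Define $W(s)$ as the length of $U\cap[0,s]$, extended to an odd function. Let $\varpi_N$ be the largest oscillation of $w_t'$ on a block, over all blocks and all $t\in[t_0,t_1]$. By uniform continuity, $\varpi_N\to0$ as $N\to\infty$ with $M$ fixed.

The marked length in a block exceeds the increment of $w_t$ by at most $(\varpi_N+1/N)/N$. The enlargement adds at most $2M/N$ in total, and an incomplete block adds at most $1/N$. Since also $W(s)\le s$, for $s\ge0$ we have
$$W(s)\le w_t(s\wedge M)+(s\wedge e_N),\qquad e_N:=M\varpi_N+(3M+1)/N.$$
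Minkowski's inequality gives
$$\langle W(s)^2\rangle^{1/2}\le A(t)^{1/2}+\{(1+B)e_N^{2-q}\}^{1/2}.\tag{C.4}$$

The set $[0,\infty)\setminus U$ consists of $m$ intervals. The first $m-1$ have lengths $\Delta_i$ with $\sum_{i<m}\Delta_i\le M$, and the last is unbounded. On these intervals $W$ takes constant values
$$1/N\le\alpha_1<\dots<\alpha_m\le M+1.$$
If $s_j$ lies in a marked cell, then $W$ has slope one within distance $\delta$ of $s_j$. Therefore
$$|W(s_j)-\alpha_i|\ge\delta\quad\text{for all }i.\tag{C.5}$$

*Step 3: the dictionary.* For $u\in\mathbb R^p$, let
$$\phi_i(u):=\sum_j(|u_j|-\alpha_i)_+=\max_{\omega\in\{-1,0,1\}^p}\{\omega'u-\alpha_i\|\omega\|_0\}.\tag{C.6}$$
Set $b_m=0$. For $i<m$, let $b_i$ be the smallest multiple of $\zeta k_n$ that is at least $\phi_i(W(\theta/\ell_n))+\zeta k_n$. Use the dictionary (3.2) with penalty $\ell_n$ and
$$\Lambda(j):=\min_{i\le m}(b_i+\alpha_ij).$$
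By (C.6) and the projection formula, its fit is
$$\widehat b=\ell_n(Y-u),\qquad Y:=X/\ell_n,$$
where $u$ is the projection of $Y$ on $\mathcal K:=\{u:\phi_i(u)\le b_i\text{ for all }i\le m\}$.

The set $T:=\{j:s_j>1/(2N)\}$ has at most $(1+B)(2N)^qk_n$ elements. Thus
$$b_i/k_n\le(M+1)(1+B)(2N)^q+2\zeta.$$
Define the list by taking every marking that includes the first block, and every choice of positive multiples $b_1,\dots,b_{m-1}$ of $\zeta k_n$ obeying this bound. This list does not depend on $\theta$, has bounded length, and contains the candidate just constructed.

*Step 4: its approximation error.* Work on $\mathcal G$ with $n$ large, and put $u^0:=W(Y)$. The vectors $Y$ and $\theta/\ell_n$ differ by $o(1)$ in sup norm, and outside $T$ both have entries smaller than $1/N$ in magnitude. Hence
$$0\le b_i-\phi_i(u^0)\le3\zeta k_n\quad(i<m),\qquad \phi_m(u^0)=0.$$
In particular $u^0\in\mathcal K$, so $(Y-u)'(u^0-u)\le0$.

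For $z\ge0$, $z-W(z)$ is the length of $[0,z]\setminus U$. This is a subgradient, at the point $W(z)$, of the convex function $\sum_{i<m}\Delta_i(|\cdot|-\alpha_i)_+$ restricted to $[-\alpha_m,\alpha_m]$. The same holds for $z<0$ by symmetry. Summing over coordinates,
$$(Y-u^0)'(u-u^0)\le\sum_{i<m}\Delta_i\{\phi_i(u)-\phi_i(u^0)\}\le3M\zeta k_n.$$
Adding the two inequalities yields
$$\|u-u^0\|^2\le3M\zeta k_n.\tag{C.7}$$
The map $z\mapsto z-W(z)$ is 1-Lipschitz and vanishes on $[-1/N,1/N]$. Its values at $Y$ and $\theta/\ell_n$ therefore differ by $o(\sqrt{k_n})$ in norm. With (C.4) and (C.7), this gives
$$\frac{\|\widehat b-\theta\|}{\sqrt{r_n}}\le A(t)^{1/2}+\{(1+B)e_N^{2-q}\}^{1/2}+(3M\zeta)^{1/2}+o(1).\tag{C.8}$$

*Step 5: its effective dimension.* Suppose column $\omega$ binds. After a sign change if necessary, $\omega'u-\alpha_i\|\omega\|_0=b_i\ge\phi_i(u)$ for some $i$. So $\omega$ attains the maximum in (C.6), which requires
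$$\omega_j=\operatorname{sign}(u_j)\ \text{ if }|u_j|>\alpha_i,\qquad \omega_j=0\ \text{ if }|u_j|<\alpha_i.\tag{C.9}$$
For each $i$, these vectors span a space of dimension at most $1+\#\{j:|u_j|=\alpha_i\}$. Thus
$$d\le m+\#\{j:|u_j|\in\{\alpha_1,\dots,\alpha_m\}\}.$$
If $j$ is counted here and $s_j$ lies in a marked cell, (C.5) gives $|u_j-u_j^0|\ge\delta/2$ for large $n$. By (C.7) there are at most $12M\zeta k_n/\delta^2$ such indices. With (C.3),
$$d/k_n\le D(t)+(1+B)M^{-q}+12M\zeta N^6+o(1).\tag{C.10}$$

Choose $M$ large, then $N$ large, then $\zeta$ small. Lemma A.3 with (C.2), (C.8) and (C.10) gives the bound in part (i).

*Step 6: properties of the whole list.* Take any candidate in the list, and work on $\mathcal G$ with $n$ large. For $j\notin T$ we have $|Y_j|<\alpha_1$. Replacing $u_j$ by $Y_j$ increases no $\phi_i$, so the projection has $u_j=Y_j$. By (C.9), every binding $\omega$ vanishes at $j$. Also $\|u\|_\infty\le M+1$ and $\sum_{j\notin T}\theta_j^2=O(r_n)$. Therefore, on $\mathcal G$,
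$$\widehat b_c\text{ and all binding }\omega\text{ are supported on }T,\qquad d_c\le|T|=O(k_n),\qquad \|\widehat b_c-\theta\|^2=O(r_n).\tag{C.11}$$
Lemma A.3 gives $h_c=H+O(\sqrt{r_n})$ and $S_c=O(r_n)$ for every candidate. This completes part (i). ∎

### C.2 Proof of Part (ii)

We use two published results for $v\sim N(0,\sigma_v^2I_n)$. The Gaussian Poincaré inequality states that $\operatorname{Var}f(v)\le\sigma_v^2\mathbb E\|\nabla f(v)\|^2$ for locally Lipschitz, square-integrable scalar $f$. For Lipschitz $f:\mathbb R^n\to\mathbb R^n$, Bellec and Zhang (2021) prove
$$\mathbb E(v'f-\sigma_v^2\operatorname{div}f)^2=\sigma_v^2\mathbb E\|f\|^2+\sigma_v^4\mathbb E\operatorname{tr}\{(Df)^2\}.$$

The next variance bound follows their argument. Take $f=\widehat\Pi_c-\mathbb E\widehat\Pi_c$. Applying Poincaré to each coordinate gives $\mathbb E\|f\|^2\le\sigma_v^2\mathbb Ed_c=O(k_n)$. The identity then gives $\mathbb E(v'f-\sigma_v^2d_c)^2=O(k_n)$. Also
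$$\operatorname{Var}(v'f)\le\sigma_v^2\mathbb E\|f+P_cv\|^2=O(k_n),$$
because on $\mathcal G$ the range of $P_c$ lies in the span of the columns of $Z$ indexed by $T$. Hence $\operatorname{Var}(d_c)=O(k_n)$ and
$$(d_c^2+d_c)/n=\mathbb E[d_c^2+d_c]/n+o_p(r_n).\tag{C.12}$$

Let a subscript $T$ set the other coordinates to zero. On $\mathcal G$, $\widehat h_c=X_T'\widehat b_c$, so $\widehat h_c=H+o_p(1)$ and
$$\frac{\|\widehat b_c\|^2}{\widehat h_c^2}=\frac1{\|X_T\|^2}+\frac{\min_a\|\widehat b_c-aX_T\|^2}{\widehat h_c^2}.\tag{C.13}$$
Both $\mathbb E\|\widehat b_c-\mathbb E\widehat b_c\|^2$ and $\mathbb E\|X_T-\theta_T\|^2$ are $O(k_n/n)=o(r_n)$. In each minimum below, the minimizer is $1+o_p(1)$ and the value is $O_p(r_n)$. Therefore
$$\begin{aligned}\mathcal A_c&=\min_a\|\widehat b_c-a\theta\|^2+o_p(r_n)\\&=\min_a\|\widehat b_c-a\theta_T\|^2+\|\theta_{T^c}\|^2+o_p(r_n)\\&=\min_a\|\widehat b_c-aX_T\|^2+\|\theta_{T^c}\|^2+o_p(r_n).\end{aligned}$$
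Combining this with (C.12) and (C.13),
$$\widehat S_c=\widehat\sigma_\varepsilon^2\left(\frac1{\|X_T\|^2}-\frac{\|\theta_{T^c}\|^2}{H^2}\right)+S_c+o_p(r_n).$$
As in the centering argument of MNS, the first term does not depend on $c$. The list has bounded length, so part (ii) follows. ∎

### C.3 Proof of Part (iii)

Let $\widetilde P$ be the Jacobian of $\widehat b_c$ in $X$. It is an orthogonal projection that fixes $\widehat b_c$. The mean-zero variable $\theta'\widehat b_c-h_c-\theta'\xi$ therefore has gradient $(I-\widetilde P)(\widehat b_c-\theta)$ in $\xi$. By Poincaré, it is $O_p(\sqrt{r_n/n})=o_p(r_n)$.

Splitting coordinates into $T$ and $T^c$ and using (C.11),
$$\xi'(\widehat b_c-\theta)=O_p\big(\sqrt{k_nr_n/n}\big)=o_p(r_n),\qquad \varepsilon'Z(\widehat b_c-\theta)/\sqrt n=O_p\big(\sqrt{k_nr_n}\big).$$
Thus $\widehat h_c=h_c+2\theta'\xi+o_p(r_n)$. Since $\theta'\xi=O_p(n^{-1/2})$ and $nr_n\to\infty$,
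$$(h_c/\widehat h_c)^2=1-4\theta'\xi/H+o_p(r_n).$$

Put $L_c=\varepsilon'\widehat\Pi_c/(\sqrt nh_c)$ and $L_0=\varepsilon'\Pi/(\sqrt nH)$. By (2.2), $L_c=O_p(1)$. Also $L_c-L_0=O_p(\sqrt{k_nr_n})$, so $(L_c^2-L_0^2)\theta'\xi=o_p(r_n)$. Hence
$$n(\widehat\beta_c-\beta)^2=\underbrace{L_0^2(1-4\theta'\xi/H)}_{C_0}+\underbrace{L_c^2-L_0^2}_{Q_c}+o_p(r_n).$$
Third moments of centered Gaussian vectors vanish, so $\mathbb EC_0=\sigma_\varepsilon^2/H$. By (2.2), $\mathbb EQ_c=S_c$. ∎

## Appendix D: Proof of Theorem 4

For a finite measure $\mathsf m$ on $[0,\infty)$, define
$$\mathsf N(t):=\mathsf m(t,\infty),\qquad \mathsf A(t):=\int(s\wedge t)^2d\mathsf m=\int_0^t2u\,\mathsf N(u)\,du.$$
For $L>0$, let $\mathsf N_L(t):=(L^2-t^2)_+/(2\kappa)$ and $\mathsf A_L(t):=\int_0^t2u\,\mathsf N_L(u)\,du$. Direct integration gives
$$\mathsf A_L(t)+\kappa\mathsf N_L(t)^2=\frac{L^4}{4\kappa}\ \ \text{for all }t\ge0,\qquad \int_0^Lqt^{q-1}\mathsf N_L(t)\,dt=\frac{L^{2+q}}{(2+q)\kappa}.\tag{D.1}$$
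At $\bar L:=\{(2+q)\kappa B\}^{1/(2+q)}$, these two values are $C^{\rm pen}$ and $B$.

**Lemma D.1.** *If $\int(s\wedge L)^qd\mathsf m<L^{2+q}/\{(2+q)\kappa\}$, then $\mathsf A(t)+\kappa\mathsf N(t)^2\le L^4/(4\kappa)$ for some $t\in[0,L]$.*

*Proof.* Suppose not, and put $\bar c=L^4/(4\kappa)$. While $\mathsf A<\bar c$, the derivative of $(\bar c-\mathsf A)^{1/2}$ is almost everywhere at most $-t/\sqrt\kappa$. Integrating gives $\mathsf A\ge\mathsf A_L$ on $[0,L]$. By integration by parts,
$$\int(s\wedge L)^qd\mathsf m=\int_0^Lqt^{q-1}\mathsf N(t)\,dt=\frac q2\Big\{L^{q-2}\mathsf A(L)+(2-q)\int_0^Lt^{q-3}\mathsf A(t)\,dt\Big\}.$$
The right side is increasing in $\mathsf A$, so it is at least the second value in (D.1). This contradicts the hypothesis. ∎

*Upper bound.* Fix $L>\bar L$, and let $\mathsf m$ put mass $1/k_n$ at each $s_j$. By Lemmas A.2 and D.1, for large $n$ each $\theta\in\Theta_n$ has some $t\le L$ with $\mathsf A(t)+\kappa\mathsf N(t)^2\le L^4/(4\kappa)$. Take $\lambda=(t+\eta)\ell_n$ with $\eta>0$ fixed. The LASSO soft-thresholds $X$, and on $\mathcal G$ only the $O(k_n)$ coordinates with $s_j>t+\eta/2$ can bind. So on $\mathcal G$,
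$$d\le k_n\mathsf N(t),\qquad \|\widehat b-\theta\|^2\le r_n\{\mathsf A(t+\eta)+o(1)\}.$$
Furthermore, $\mathsf A(t+\eta)-\mathsf A(t)\le2(1+B)\int_t^{t+\eta}u^{1-q}du$, which tends to zero with $\eta$ uniformly in $t\le L$. Apply Lemma A.3, and then let $\eta\downarrow0$ and $L\downarrow\bar L$.

*Lower bound.* Take $\theta_1=1$ and
$$\theta_{j+1}=\ell_n(\bar L^2-2\kappa j/k_n)_+^{1/2},\qquad 1\le j<p.$$
Let $\mathsf m$ put mass $1/k_n$ at each $s_j$ with $j\ge2$. For large $n$, $\mathsf N_{\bar L}-1/k_n\le\mathsf N\le\mathsf N_{\bar L}$. By (D.1), $\theta\in\Theta_n$ and $H\to1$. For $\lambda=t\ell_n$ and $a=h/H\le1$, Jensen's inequality gives
$$S(\lambda)\ge\frac{\sigma_\varepsilon^2}{H^2}\Big\{\sum_{j\ge2}(\theta_j-\mathbb E\widehat b_j/a)^2+\frac\kappa n(\mathbb Ed)^2\Big\}.\tag{D.2}$$
Differentiating the mean of a soft-thresholded variable shows that
$$\mathbb E\widehat b_j=\int_0^{\theta_j}\mathbb P(|u+\xi_1|>\lambda)\,du\ge0,\qquad\text{so}\qquad h\ge\mathbb E\widehat b_1.$$

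First let $t\le2\bar L$. Then $|\mathbb E\widehat b_j-(\theta_j-\lambda)_+|\le\sigma_v/\sqrt n=o(\ell_n)$, and so $a\to1$. Only $O(k_n)$ terms of the sum in (D.2) are nonzero, and the sum equals $r_n\{\mathsf A_{\bar L}(t)+o(1)\}$. Also
$$\mathbb Ed\ge k_n\mathsf N(t+\tau_n/\ell_n)\,\mathbb P(\mathcal G)=k_n\{\mathsf N_{\bar L}(t)+o(1)\}.$$
By (D.1), the braces in (D.2) are at least $r_n\{C^{\rm pen}-o(1)\}$, uniformly in $t\le2\bar L$.

Now let $t>2\bar L$. For $j\ge2$,
$$\frac{\mathbb E\widehat b_j}h\le4\theta_j\,\frac{\mathbb P(\xi_1>\lambda-\bar L\ell_n)}{\mathbb P(\xi_1>\lambda-1/2)}.$$
The Gaussian tail is log-concave, so for large $n$ this ratio is nonincreasing in $\lambda$. At $\lambda=2\bar L\ell_n$ it tends to zero. Uniformly in $t>2\bar L$, the sum in (D.2) is therefore
$$(1-o(1))\sum_{j\ge2}\theta_j^2=r_n\{C^{\rm pen}+o(1)\}.$$

*The ratio exceeds one.* Let $g\sim\nu_q$, and let $g^{(t)}$ be $g$ clipped to $[-t,t]$, for $t\ge0$. Since $w$ is $C^1$ and not identically zero, it is not a clipping function. Integration by parts gives
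$$0<\mathbb E\{g^{(t)}-w(g)\}^2=\mathbb E(|g|\wedge t)^2+2\mathbb P(|g|>t)-\mu m_q.$$
Let $\mathsf m$ be $B/(m_qt_*^q)$ times the law of $t_*|g|$, where $t_*$ attains (A.2). Its $q$th moment is $B$, and at every point
$$\mathsf A+\kappa\mathsf N^2\ge\mathsf A+2t_*^2\mathsf N-t_*^4/\kappa>\mu Bt_*^{2-q}-t_*^4/\kappa=C^*.$$
By continuity, the minimum of the left side on $[0,2\bar L]$ exceeds $C^*$. By Lemma D.1 with $L\downarrow\bar L$, that minimum is at most $C^{\rm pen}$.

*The ratio is less than two.* Taking $\psi^2$ to be the density of $G\sim N(0,\varsigma^2)$ gives $\mathcal E_q\le1/(4\varsigma^2)+\mathbb E|G|^q$. For $q\le1$, choose $\varsigma^2=\pi/2$. Then $\mathbb E|G|=1$, so $\mathcal E_q\le1+1/(2\pi)$. For $q\in[1,2)$, choose $\varsigma^2=1/2$. Convexity in $q$ gives $\mathbb E|G|^q\le\pi^{-1/2}$, so $\mathcal E_q\le1/2+\pi^{-1/2}<1+1/(2\pi)$. Since $\gamma^{-\gamma}\le e^{1/e}$,
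$$C^{\rm pen}/C^*\le\{1+1/(2\pi)\}^2e^{1/e}<1.95.$$

Finally, let $q=1$, so that $\gamma=1/3$. On $s>0$, $\psi$ is proportional to $\operatorname{Ai}(s-\mathcal E_1)$. Evenness requires $\operatorname{Ai}'(-\mathcal E_1)=0$, and positivity selects the first zero. Thus $\mathcal E_1=|a_1'|$. ∎

## References

Bellec, P. C. (2018). "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators." arXiv:1804.01230.

Bellec, P. C. and C.-H. Zhang (2021). "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference." *Annals of Statistics* 49.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). "Sparse Models and Methods for Optimal Instruments with an Application to Eminent Domain." *Econometrica* 80.

Bickel, P. J. (1981). "Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space Is Restricted." *Annals of Statistics* 9.

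Bogdan, M., E. van den Berg, C. Sabatti, W. Su and E. J. Candès (2015). "SLOPE: Adaptive Variable Selection via Convex Optimization." *Annals of Applied Statistics* 9.

Carrasco, M. (2012). "A Regularization Approach to the Many Instruments Problem." *Journal of Econometrics* 170.

Celentano, M. and A. Montanari (2022). "Fundamental Barriers to High-Dimensional Regression with Convex Penalties." *Annals of Statistics* 50.

Donald, S. G. and W. K. Newey (2001). "Choosing the Number of Instruments." *Econometrica* 69.

Ernst, P. A. (2017). "Minimizing Fisher Information with Absolute Moment Constraints." *Statistics & Probability Letters* 129.

Gill, R. D. and B. Y. Levit (1995). "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound." *Bernoulli* 1.

Hu, H. and Y. M. Lu (2019). "SLOPE for Sparse Linear Regression: Asymptotics and Optimal Regularization." arXiv:1903.11582.

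Kuersteiner, G. and R. Okui (2010). "Constructing Optimal Instruments by First-Stage Prediction Averaging." *Econometrica* 78.

Levit, B. Y. (1980). "On Asymptotic Minimax Estimates of the Second Order." *Theory of Probability and Its Applications* 25.

Ma, Y., M. Navjeevan and B. Salahub (2026). "Choosing the Dictionary and Penalty for IV-LASSO." arXiv:2609.07033.

Minami, K. (2020). "Degrees of Freedom in Submodular Regularization: A Computational Perspective of Stein's Unbiased Risk Estimate." *Journal of Multivariate Analysis* 175.

Okui, R. (2011). "Instrumental Variable Estimation in the Presence of Many Moment Conditions." *Journal of Econometrics* 165.

Pathak, R. and C. Ma (2024). "On the Design-Dependent Suboptimality of the Lasso." arXiv:2402.00382.

Ramer, R. (1974). "On Nonlinear Transformations of Gaussian Measures." *Journal of Functional Analysis* 15.

Reed, M. and B. Simon (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators.* Academic Press.

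Tan, B., A. Yang and C. Rush (2026). "Spectral Dependence of Convex Regularization: Fundamental Limits under Right-Rotationally Invariant Designs." arXiv:2608.07432.

Tibshirani, R. J. and J. Taylor (2012). "Degrees of Freedom in Lasso Problems." *Annals of Statistics* 40.

Zeng, X. and M. A. T. Figueiredo (2014). "The Ordered Weighted $\ell_1$ Norm: Atomic Formulation, Projections, and Algorithms." arXiv:1409.4271.
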